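\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}

\title{Beyond Finite Time Horizons:\\ Global Convergence of Nonlinear Bottleneck Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear autoencoders have no spurious local minima. We prove a nonlinear counterpart of this classical fact and deduce that training converges globally. Encoder and decoder are two-layer $\tanh$ networks of width $N$ in the mean-field scaling, joined by a bottleneck of dimension one. All weights are trained by gradient descent with weight decay and noise of strength $\tau$. The free energy of this model is not convex, and from the standard Gaussian initialization its mean-field limit learns no representation. Nevertheless, for every finite data set and all small $\tau$, each stationary state is either a strict saddle or has risk $O(\tau^2)$. The finite network escapes the saddles through its own noise, and its expected risk is $O(\tau)$ at all times after a time $O(N)$. We also describe what is learned. As $\tau\to0$, the codes approach second-order critical points of an explicit embedding energy. They separate tight clusters, but each of the $n!$ orderings of $n$ data points is realized by a stable state and can persist for an exponentially long time.
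\end{abstract}

\section{Introduction}

An autoencoder (AE) compresses a data point to a low-dimensional code and then reconstructs it. For linear AEs the outcome of training has been understood since Baldi and Hornik \cite{BH}: critical points correspond to sets of principal directions, and all but the optimal ones are saddles. No comparable statement is known when encoder and decoder are both nonlinear networks.

Das, Bilas, Esser and Mukherjee \cite{DBEM} recently derived the mean-field (MF) limit of such an AE with a scalar bottleneck. They showed that stochastic gradient descent follows this limit over bounded time intervals, and gave a necessary condition for optimality. Their aim was to understand the learned representation. That requires an answer to a long-time question:
\begin{center}
\emph{Does training a nonlinear bottleneck AE reach the optimal risk,\\ and at which representation does it arrive?}
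\end{center}

\paragraph{Theoretical analysis of training.} Three lines of work bear on this question.

\emph{i) AEs with special structure.} Beyond the linear case \cite{BH,Kunin}, training has been analyzed for AEs with one hidden layer on Gaussian or spiked data \cite{RG,Shev,Mendes}. Lee, Braun and Imaizumi \cite{LBI} treat polynomial curves and spheres, using one gradient step on a linear encoder followed by random-feature regression. For unrestricted functions and continuous data, the critical points are principal curves. Duchamp and Stuetzle \cite{DS} showed that in the plane these are saddles; see also \cite{Gerber}. This does not settle the matter for networks, where the regularizer may make the descent direction too expensive.

\emph{ii) Wide networks.} Global convergence for two-layer MF networks \cite{MMN,CB,Chizat,NWS} rests on convexity of the risk in the law of the neurons. Results for deeper networks assume wide hidden layers \cite{PN,Tsipory} or a pyramidal shape \cite{NM}, which excludes a layer narrower than the output. Narrow layers are allowed in \cite{KS}, where the guarantee comes from a separate training phase for the last layer. Limiting dynamics with a bottleneck in the kernel scaling are derived in \cite{Littwin}.

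\emph{iii) Non-convex problems over measures.} Kim and Suzuki \cite{KimS} study saddle avoidance for an MF attention model. Yamamoto, Kim and Suzuki \cite{YKS} escape saddles at infinite width by adding perturbations built from the Hessian. A finite-particle approximation of their method, under conditions on the trajectory, is given in \cite{KNS}. Monmarch\'e \cite{Mon} studies the exponentially long time that Langevin particles spend near a local minimizer.

\paragraph{Our contribution.} We consider the architecture of \cite{DBEM}, with biases, trained by noisy gradient descent. For every finite data set we show that (i) the free energy has no spurious local minima at low temperature, (ii) training reaches nearly zero risk in time linear in the width, and (iii) the learned codes solve an explicit finite-dimensional variational problem. To our knowledge, this is the first global convergence theorem for a bottleneck AE in which both halves are nonlinear networks and all weights are trained together. We assume nothing about the position of the data points or the behavior of the trajectory.

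\textbf{Technical novelty.} The main danger is a state in which different data points have nearly equal codes and the decoder spends a very large norm to tell them apart. The regularizer alone bounds the squared norm only by $O(1/\tau)$, and at that size it could balance a risk of order one. We prove a bound on \emph{all} stationary states that does not depend on $\tau$ (Lemma~\ref{lem:apriori}). It comes from the freedom to reparametrize the latent line. Dilating a tight group of codes costs the encoder almost nothing, and it lets the sharp decoder neurons near that group become much cheaper. This is a local version of the rescaling argument that balances the layers of a regularized linear AE \cite{Kunin}. Once the bound is available, a nonzero residual yields a direction of negative curvature, in the spirit of \cite{DS}.

The second ingredient concerns the dynamics. Escape from a saddle takes place beyond the time scale of the MF limit, so we work with the $N$-particle system directly. We use a commutator estimate of the kind familiar for Witten Laplacians \cite{HN}, along a vector field that moves all particles at once. Its constants do not depend on $N$, and it applies to degenerate and non-isolated saddles. In fixed dimension, vector fields adapted to negative curvature were used to bound hitting times in \cite{ZLC}.

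\begin{remark}[Scope]
As in \cite{DBEM}, the bottleneck has dimension one. Unlike \cite{DBEM}, we do not confine the weights to a compact set; we use weight decay and noise, as in \cite{MMN}. Our constants come from compactness arguments, and we do not claim that they are polynomial in the sample size or in $1/\tau$.
\end{remark}

Section~\ref{sec:main} summarizes the results, Section~\ref{sec:setup} defines the model, and Section~\ref{sec:thms} states the theorems with proof sketches. The appendices contain the full proofs.

\section{Main Results}\label{sec:main}

Fix distinct points $x_1,\dots,x_n\in\R^d$ and a small temperature $\tau>0$. The constant $C$ below depends only on the data.

\underline{Result 1: No spurious local minima.} Every stationary state of the MF free energy is either a strict saddle or has reconstructions $\hat x_i$ with
\[
\max_i|\hat x_i-x_i|\le C\tau .
\]
As $\tau\to0$, stationary states approach partitions of the data, with each point reconstructed as the mean of its block. Partitions thus take the role that sets of principal directions have in the linear theory, and only the finest partition can be stable (Theorem~\ref{thm:landscape}).

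\underline{Result 2a: Finite networks escape all saddles.} For any data distribution with bounded support, a wide network trained for a time $T\gg N$ spends most of that time near second-order stationary states (Theorem~\ref{thm:escape}).

\underline{Result 2b: Global convergence.} For all large $N$, the parameters $\theta_t$ at time $t$ satisfy
\[
\sup_{t\ge C_\tau N}\E\,\risk_N(\theta_t)\le C\tau .
\]
This holds in particular from the standard Gaussian initialization (Theorem~\ref{thm:global}).

\underline{Result 3: The learned representation.} As $\tau\to0$, the codes approach second-order critical points of an explicit energy. They keep tight clusters apart. Their order along the latent line is not determined by the data, since all $n!$ orderings occur (Theorem~\ref{thm:repr}).

\section{Bottleneck AE and its Free Energy}\label{sec:setup}

Let $\sigma=\tanh$. An \emph{encoder particle} $w=(w_0,w_1,w_2)\in\R\times\R^d\times\R$ and a \emph{decoder particle} $u=(a,s,c)\in\R^d\times\R\times\R$ compute
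\[
\phi(x;w)=w_2\,\sigma(w_1\cdot x+w_0),\qquad \psi(z;u)=a\,\sigma(sz+c).
\]
A \emph{state} is a pair $\rho=(\rho_U,\rho_W)$ of probability measures on $\R^{d+2}$ with finite third moments. States carry the topology of the Wasserstein distance $W_3$. For a data distribution $P$, a state defines the encoder, decoder, reconstruction and risk
\[
\alpha(x)=\int\phi(x;w)\,d\rho_W,\quad g(z)=\int\psi(z;u)\,d\rho_U,\quad \hat x=g(\alpha(x)),\quad \risk(\rho)=\tfrac12\E_{x\sim P}|x-\hat x|^2 .
\]
A network of width $N$ has parameters $\theta=(u^j,w^j)_{j\le N}$. Its pair of empirical measures is denoted by $\hat\rho$, and $\risk_N(\theta)=\risk(\hat\rho)$. It is trained by noisy gradient descent with weight decay,
\begin{equation}\label{eq:sde}
d\theta_t=-\big(N\nabla\risk_N(\theta_t)+\tau\theta_t\big)\,dt+\sqrt{2\tau}\,d\mathsf B_t ,
\end{equation}
where $\mathsf B$ is a standard Brownian motion. The factor $N$ is the usual MF time scale, on which each neuron moves at speed of order one. With $\gamma$ denoting the standard Gaussian measure in any dimension, the associated \emph{free energy} is
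\[
F(\rho)=\risk(\rho)+\tau\Ent(\rho),\qquad \Ent(\rho)=\KL(\rho_U|\gamma)+\KL(\rho_W|\gamma).
\]

Let $v=(v_U,v_W)$ be a pair of smooth compactly supported vector fields on $\R^{d+2}$. We write $D_v$ for the derivative of a function of $\rho$ when $\rho$ is transported by the flow of $v$, and set
\begin{equation}\label{eq:G}
G_v(\rho)=\tau^{-1}D_v\risk(\rho)+\int(u\cdot v_U-\dv v_U)\,d\rho_U+\int(w\cdot v_W-\dv v_W)\,d\rho_W .
\end{equation}
If $\Ent(\rho)<\infty$, then $\tau G_v=D_vF$ and $\tau D_vG_v=D_v^2F$. Unlike $F$, both quantities are also finite at empirical measures.

A state is \emph{stationary} if $G_v(\rho)=0$ for all $v$. It is \emph{stable} if in addition $D_vG_v(\rho)\ge0$ for all $v$. Every local minimizer of $F$ with finite entropy is stable. A stationary state that is not stable is a \emph{strict saddle}.

\section{Landscape, Convergence and Representation}\label{sec:thms}

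The first two assumptions are in force throughout. The third is used only where stated.

\begin{assumption}\label{as:bounded}
The distribution $P$ is supported in the ball $\{|x|\le M\}$.
\end{assumption}

\begin{assumption}\label{as:init}
The initial particles are drawn independently from a fixed state with finite entropy and finite moments of all orders, for example $(\gamma,\gamma)$.
\end{assumption}

\begin{assumption}\label{as:finite}
$P=\sum_{i=1}^nq_i\delta_{x_i}$, where $n\ge2$, the $x_i$ are distinct, and $q_i>0$.
\end{assumption}

The first theorem describes the stationary states.

\begin{theorem}[No Spurious Local Minima]\label{thm:landscape}
Under Assumption~\ref{as:finite} there are $C,\tau_0>0$, depending only on $P$, such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item For every $\tau>0$, every stationary state has $\Ent(\rho)\le C$.
\item Consider stationary states along a sequence $\tau\to0$. There are a subsequence and a partition of the data such that each $\hat x_i$ converges to the $P$-mean of the block containing $x_i$.
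\item For $\tau\le\tau_0$, every stable state satisfies $|\hat x_i-x_i|\le C\tau$ and $|\alpha(x_i)-\alpha(x_j)|\ge1/C$ for all $i\neq j$.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
Stationary states are Gibbs measures, and their size is controlled by the number $A=\tau^{-1}\E_x[(x-\hat x)\cdot\hat x]$. Suppose $A\to\infty$. Testing with neurons that switch between two consecutive codes bounds the partial sums of the residuals. It follows that the decoder must have slope of order $A$, in a suitable metric, within some tight group of codes. Stationarity under dilation of these groups shows that the slope is $o(A)$, which proves (i).

For (iii), we move one code and simultaneously tilt the decoder at that code, leaving its values at all codes nearly unchanged. The cross term gives negative curvature unless the residual is small. Details are in Appendix~\ref{app:landscape}.
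\end{proof}

The second theorem shows that only stable states matter for training. It holds at every temperature and also for continuous data.

\begin{theorem}[Escape from Saddles at Finite Width]\label{thm:escape}
Let $\tau,\varepsilon>0$, and let $\mathcal U$ be an open set containing all stable states. There is a constant $K$ such that, for all $N\ge1$ and $T>0$,
\[
\frac1T\int_0^T\Prob(\hat\rho_t\notin\mathcal U)\,dt\le\varepsilon+K\Big(\frac NT+\frac1N\Big).
\]
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
Near a state that is not stable, $\frac N2G_v^2-D_vG_v$ has a positive lower bound for some $v$ and all large $N$. An integration by parts turns this into a bound on the probability of being near that state, in terms of the Fisher information of $\theta_t$. The time integral of the Fisher information is $O(N)$. Details are in Appendix~\ref{app:dyn}.
\end{proof}

Combining the two arguments gives our main result.

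\begin{theorem}[Global Convergence]\label{thm:global}
Under Assumption~\ref{as:finite} there are $C,\tau_0>0$, depending only on $P$, with the following property. For every $\tau\le\tau_0$ and every initialization as in Assumption~\ref{as:init}, there is a constant $C_\tau$ such that
\[
\E\,\risk_N(\theta_t)\le C\tau\qquad\text{for all }N\ge C_\tau\text{ and all }t\ge C_\tau N .
\]
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
At some time before $C_\tau N$ the Fisher information is small, so the network is likely to be near a stable state. Theorem~\ref{thm:landscape} and the Gaussian log-Sobolev inequality show that the free energy of the particle system is then $O(\tau)$. It cannot increase afterwards. Details are in Appendix~\ref{app:dyn}, where Remark~\ref{rem:discrete} also shows that polynomially many discrete steps in $N$ suffice.
\end{proof}

\begin{remark}[Finite horizons are not enough]
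Changing the sign of every $w_2$ and every $s$ preserves \eqref{eq:sde} and the Gaussian initialization, and replaces $\alpha$ by $-\alpha$. Any deterministic limit of $\hat\rho_t$ at a fixed time therefore has $\alpha\equiv0$ and a constant reconstruction. From this initialization, learning is set off by finite-width fluctuations that the MF equations do not see.
\end{remark}

Finally we turn to the representation. For $z\in\R^n$ with distinct entries and $y\in(\R^d)^n$, define the \emph{embedding energy}
\begin{equation}\label{eq:energy}
\begin{aligned}
\mathcal E(z;y)={}&\max_{p\in\R^n}\Big\{\sum_ip_iz_i-\log\int e^{\sum_ip_i\phi(x_i;w)}\,d\gamma(w)\Big\}\\
&+\max_{\mu\in(\R^d)^n}\Big\{\sum_i\mu_i\cdot y_i-\log\int e^{\sum_i\mu_i\cdot\psi(z_i;u)}\,d\gamma(u)\Big\},
\end{aligned}
\end{equation}
and put $\mathcal E(z)=\mathcal E(z;x_1,\dots,x_n)$. This is the least entropy of a state that encodes each $x_i$ as $z_i$ and decodes it exactly. It is smooth and does not involve $\tau$.

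\begin{theorem}[Structure of the Learned Representation]\label{thm:repr}
Under Assumption~\ref{as:finite} there are $C,\tau_0>0$, depending only on $P$, such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item As $\tau\to0$, the code vectors $(\alpha(x_i))_{i\le n}$ of stable states converge uniformly to the set $\{z:\nabla\mathcal E(z)=0,\ \nabla^2\mathcal E(z)\succeq0\}$.
\item Let $\tau\le\tau_0$. Each of the $n!$ orderings of the codes is realized by a stable state. For each ordering there is an initialization from which \eqref{eq:sde} preserves it up to time $e^N$, with probability tending to one as $N\to\infty$.
\item Let $\tau\le\tau_0$. There is $\eta>0$ such that, for every distribution $P'$ on $\{|x|\le M\}$ with $W_1(P',P)\le\eta$, every stable state for $P'$ has risk less than $C\tau^2$ and maps the closed balls of radius $1/C$ around $x_1,\dots,x_n$ to pairwise disjoint intervals.
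\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
For (i) we vary the codes while keeping the reconstructions fixed. For (ii), two codes can exchange places only by colliding. A collision costs a risk of order one, whereas every ordering admits a free energy $O(\tau)$. Part (iii) holds because limits of stable states are stable. Details are in Appendix~\ref{app:repr}.
\end{proof}

By (iii) and Theorem~\ref{thm:escape}, training on a mixture of sufficiently tight clusters finds a scalar code that separates all clusters, wherever their centers lie. By (ii), the mixing time of \eqref{eq:sde} is at least exponential in $N$. The network therefore reaches a nearly optimal risk long before it reaches equilibrium.

\section{Discussion and Future Work}

A scalar bottleneck destroys the convexity of the MF risk, but on finite data it creates no traps for noisy gradient descent at low temperature. The non-convexity appears instead in the representation. There are at least $n!$ stable encodings, all with nearly zero risk, so reconstruction error alone says nothing about whether the order of the codes reflects the geometry of the data.

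It matters that there is only one bottleneck. Consider three MF blocks in series and centered data. If the Gaussian state is transported for a time $\epsilon$, each block computes a function of size $O(\epsilon)$ in $C^1$. The output is then constant up to $O(\epsilon^3)$, so the risk decreases by at most $O(\epsilon^3)$. The Gaussian state is thus stable at every temperature, and Theorem~\ref{thm:landscape}(iii) fails for this deeper architecture.

Several questions remain open. The proof of Lemma~\ref{lem:apriori} uses that a sharp decoder neuron meets only one group of codes. For a bottleneck of dimension two or more, a hyperplane can meet several groups, and we do not know whether the lemma holds. We also do not know whether Theorem~\ref{thm:global} extends to general continuous data or to training without noise. Finally, we expect that the time $O(N)$ can be improved to $O(\log N)$.

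\begin{thebibliography}{99}
\small
\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BH89]{BH} P.~Baldi, K.~Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks} 2, 1989.
\bibitem[Chi22]{Chizat} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem[CB18]{CB} L.~Chizat, F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[Das+26]{DBEM} S.~Das, R.~Bilas, P.~Esser, S.~Mukherjee. Beyond linear and overcomplete regimes: a mean-field analysis of bottleneck autoencoders. arXiv:2606.07120.
\bibitem[DS96]{DS} T.~Duchamp, W.~Stuetzle. Extremal properties of principal curves in the plane. \emph{Ann. Statist.} 24, 1996.
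\bibitem[Ger21]{Gerber} S.~Gerber. Saddlepoints in unsupervised least squares. arXiv:2104.05000.
\bibitem[HN05]{HN} B.~Helffer, F.~Nier. \emph{Hypoelliptic Estimates and Spectral Theory for Fokker--Planck Operators and Witten Laplacians}. Springer, 2005.
\bibitem[KS21]{KS} K.~Kawaguchi, Q.~Sun. A recipe for global convergence guarantee in deep neural networks. arXiv:2104.05785.
\bibitem[KNS26]{KNS} R.~Kawata, A.~Nitanda, T.~Suzuki. Finite-sample approximation of Hessian-guided perturbed Wasserstein gradient flows. arXiv:2610.10218.
\bibitem[KS24]{KimS} J.~Kim, T.~Suzuki. Transformers learn nonlinear features in context: nonconvex mean-field dynamics on the attention landscape. \emph{ICML}, 2024.
\bibitem[Kun+19]{Kunin} D.~Kunin, J.~Bloom, A.~Goeva, C.~Seed. Loss landscapes of regularized linear autoencoders. \emph{ICML}, 2019.
\bibitem[LBI26]{LBI} H.~Lee, G.~Braun, M.~Imaizumi. Autoencoders with learnable activation achieve optimal reconstruction on nonlinear manifolds. arXiv:2612.14268.
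\bibitem[Lit+21]{Littwin} E.~Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364.
\bibitem[MMN18]{MMN} S.~Mei, A.~Montanari, P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem[Men+26]{Mendes} V.~Conde Mendes et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.
\bibitem[Mon25]{Mon} P.~Monmarch\'e. Long-time propagation of chaos and exit times for metastable mean-field particle systems. arXiv:2503.00157.
\bibitem[NM20]{NM} Q.~Nguyen, M.~Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.
\bibitem[NWS22]{NWS} A.~Nitanda, D.~Wu, T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
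\bibitem[PN21]{PN} H.~T.~Pham, P.-M.~Nguyen. Global convergence of three-layer neural networks in the mean field regime. \emph{ICLR}, 2021.
\bibitem[RG22]{RG} M.~Refinetti, S.~Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. \emph{ICML}, 2022.
\bibitem[She+23]{Shev} A.~Shevchenko, K.~K\"ogler, H.~Hassani, M.~Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. \emph{ICML}, 2023.
\bibitem[Tsi+26]{Tsipory} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro, D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem[YKS25]{YKS} N.~Yamamoto, J.~Kim, T.~Suzuki. Hessian-guided perturbed Wasserstein gradient flows for escaping saddle points. \emph{NeurIPS}, 2025.
\bibitem[ZLC17]{ZLC} Y.~Zhang, P.~Liang, M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. \emph{COLT}, 2017.
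\end{thebibliography}

\appendix

\section{Notation and Preliminaries}\label{app:prelim}

We write $\br z=\sqrt{1+z^2}$, $\omega=(s,c)$ and $r(x)=x-\hat x$. Unless stated otherwise, $C$ depends only on $P$ and may change from line to line. We use the bounds
\[
|\sigma''|\le2\sigma',\qquad \sigma'(t)\le4e^{-2|t|},\qquad|\sigma(t)-\sgn t|\le2e^{-2|t|}.
\]
By the chain rule, the first variations of $\risk$ in $\rho_U$ and $\rho_W$ are $-\tau\,a\cdot h$ and $-\tau\,w_2k$, where
\[
h(\omega)=\tau^{-1}\E_x\big[r(x)\,\sigma(s\alpha(x)+c)\big],\qquad
k(w_0,w_1)=\tau^{-1}\E_x\big[r(x)\cdot g'(\alpha(x))\,\sigma(w_1\cdot x+w_0)\big].
\]
For each state, $h$ and $k$ are smooth and bounded, with bounded derivatives. The integrands defining $\alpha,g,g',g''$ grow at most cubically in the particle. Hence $\risk$, $G_v$ and $D_vG_v$ are jointly continuous in the state and in $P$, for the weak topology on distributions satisfying Assumption~\ref{as:bounded}.

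Under Assumption~\ref{as:finite} we put
\[
\alpha_i=\alpha(x_i),\quad r_i=r(x_i),\quad \mu_i=q_ir_i/\tau,\quad p_i=\mu_i\cdot g'(\alpha_i),\quad t_i=s\alpha_i+c,\quad f_i=\sigma(w_1\cdot x_i+w_0).
\]
Then $h=\sum_i\mu_i\sigma(t_i)$ and $k=\sum_ip_if_i$. The functions $f_i$ are linearly independent. Indeed, choose a direction in which the $x_i$ have distinct projections, and let $(w_0,w_1)\to\infty$ with the threshold below all projections or between two consecutive ones. The resulting sign vectors span $\R^n$. So the matrix $\Gamma=(\int f_if_j\,d\gamma)_{ij}$ is positive definite.

In this appendix and the next, $\E$ without a subscript denotes integration over a particle drawn from the state, and $\|\cdot\|_2$ is the corresponding $L^2$ norm.

\begin{lemma}[Stationary States]\label{lem:gibbs}
A stationary state has the form $\rho_U=Z_U^{-1}e^{a\cdot h}\gamma$ and $\rho_W=Z_W^{-1}e^{w_2k}\gamma$. Let $A=\E|h|^2$, $B=\E k^2$ and $H=\sqrt{1+A}$. Then
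\begin{gather*}
A=\tau^{-1}\E_x[r\cdot\hat x],\qquad \E_x|\hat x|^2\le M^2,\qquad \E|\omega|^2\le4A+3,\\
0\le\log Z_U\le A,\qquad0\le\log Z_W\le B,\qquad\Ent(\rho)\le A+B .
\end{gather*}
Under Assumption~\ref{as:finite} we also have $B\le4A+2$, $|\hat x_i|\le C$ and $|\alpha_i|+|p_i|\le CH$.
\end{lemma}

\begin{proof}
Let $\Psi=|u|^2/2-a\cdot h$. Taking $v=(e^{\Psi}\tilde v,0)$ in \eqref{eq:G} gives $\int e^\Psi\dv\tilde v\,d\rho_U=0$ for all test fields $\tilde v$. So $e^\Psi\rho_U$ is a multiple of Lebesgue measure. The same argument applies to $\rho_W$.

Thus $\omega$ has law $\nu=Z_U^{-1}e^{|h|^2/2}\gamma$, and given $\omega$ the vector $a$ is $\mathcal N(h,I)$. In particular $Z_U\ge1$ and $A=\E[a\cdot h]=\tau^{-1}\E_x[r\cdot\hat x]$. Since $A\ge0$, we get $\E_x|\hat x|^2\le\E_x[x\cdot\hat x]$ and hence $\E_x|\hat x|^2\le M^2$. Moreover $0\le\KL(\rho_U|\gamma)=A-\log Z_U$, and the encoder is treated in the same way. The entropy inequality gives
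\[
\tfrac14\E|\omega|^2\le\KL(\rho_U|\gamma)+\log\int e^{|\omega|^2/4}d\gamma\le A+\log2 .
\]

For finite data, $B=\E[w_2k]=\sum_ip_i\alpha_i$ and $g'(\alpha_i)=\E[h\,s\,\sigma'(t_i)]$. Integration by parts against $\nu$ along the field $s\partial_s$ yields
\[
\E s^2-1=\E[h\cdot s\partial_sh]=\sum_ip_i\alpha_i=B,
\]
so $B\le4A+2$. Finally $|\alpha_i|=|\E[kf_i]|\le\sqrt B$, and Jensen's inequality gives $\frac12p^\top\Gamma p\le\log Z_W\le B$.
\end{proof}

\begin{lemma}[Second Variation]\label{lem:second}
Let Assumption~\ref{as:finite} hold and let $\rho$ be stable. For $\varphi_U\in L^2(\rho_U)$ and $\varphi_W\in L^2(\rho_W)$ of mean zero, put $\dot g(z)=\E[\varphi_U\psi(z;u)]$ and $\dot\alpha_i=\E[\varphi_W\phi(x_i;w)]$. Then
\begin{align*}
Q(\varphi):={}&\sum_iq_i\Big(|\dot g(\alpha_i)+g'(\alpha_i)\dot\alpha_i|^2-2\,r_i\cdot\dot g'(\alpha_i)\,\dot\alpha_i-r_i\cdot g''(\alpha_i)\,\dot\alpha_i^2\Big)\\
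&+\tau\big(\|\varphi_U\|_2^2+\|\varphi_W\|_2^2\big)\ \ge\ 0 .
\end{align*}
\end{lemma}

\begin{proof}
Both components of $\rho$ have smooth positive densities. Transport along $v$ for a time $\epsilon$ multiplies each density by $1+\epsilon\varphi+\epsilon^2\tilde\varphi+O(\epsilon^3)$, and changes it only on a compact set. Here $\varphi=-\dv(\rho v)/\rho$, and $\tilde\varphi$ has mean zero. The first variation of $F$ is constant at a stationary state, so $\tilde\varphi$ does not contribute to $D_v^2F$. Expanding $F$ gives $D_v^2F=Q(\varphi)$.

A function orthogonal to all such $\varphi$ has zero distributional gradient. Hence these $\varphi$ are dense among the $L^2$ functions of mean zero. Since $Q$ is continuous on $L^2$, the claim follows.
\end{proof}

We measure distances on the latent line by $\ell(z,z')=|\arsinh z-\arsinh z'|$, and write $\partial=\br z\frac{d}{dz}$ for the corresponding derivative. A decoder neuron with $s\ne0$ has \emph{size} $\varrho=|\omega|$ and \emph{threshold} $m=-c/s$. Note that $\varrho=|s|\br m$.

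\begin{lemma}[Geometry of a Neuron]\label{lem:geom}
Let $t=sz+c$. Then $|s|\br z\le2\varrho+|t|$. If $\ell(z,m)\ge\eta$ with $0<\eta\le1$, then
\[
\max(\varrho,|s|\br z)\le4|t|/\eta,\qquad|\sigma(t)-\sgn t|+\eta\,|\partial[\sigma(t)]|\le Ce^{-\eta\varrho/4}.
\]
\end{lemma}

\begin{proof}
First, $|s|\br z\le|s|+|sz|\le|s|+|c|+|t|$. Next, let $\Lambda=\max(\br z,\br m)$. If $|z-m|<\eta\Lambda/4$, then $\br\cdot\ge3\Lambda/4$ between $z$ and $m$, which forces $\ell(z,m)<\eta/3$. Hence $|t|=|s||z-m|\ge\eta|s|\Lambda/4$. The last bound follows from $\partial[\sigma(t)]=s\br z\sigma'(t)$ and the exponential bounds on $\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:landscape}}\label{app:landscape}

\subsection{A Bound on All Stationary States}

Consider a stationary state, and label the data so that $\alpha_1\le\dots\le\alpha_n$. Add a point $\alpha_0<\alpha_1$ with $\ell(\alpha_0,\alpha_1)=1$. For $0\le j<n$ put
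\[
S_j=\sum_{i>j}\mu_i,\qquad\delta_j=\min\big(1,\ell(\alpha_j,\alpha_{j+1})\big).
\]

\begin{lemma}[Partial Sums of Residuals]\label{lem:sums}
If $\delta_j>0$, then $|S_j|\le C(H+1/\delta_j)$.
\end{lemma}

\begin{proof}
Only indices with $\delta_j>0$ are considered below. Let $\beta_j=H+1/\delta_j$ and $S=\max_j|S_j|/\beta_j$. Summation by parts gives
\begin{equation}\label{eq:abel}
h(\omega)=S_0\,\sigma(t_0)+\sum_{i:\,\delta_i>0}S_i\big(\sigma(t_{i+1})-\sigma(t_i)\big).
\end{equation}
Fix $j$ and a number $K\ge1$. Let $\Omega$ be the set of $\omega$ with $s>0$ and $\varrho\ge K/\delta_j$ whose threshold is within $\ell$-distance $\delta_j/4$ of the $\ell$-midpoint of $[\alpha_j,\alpha_{j+1}]$.

Under $\gamma$, the variables $\sgn s$, $\varrho$ and $m$ are independent, and $\arsinh m$ has density $1/(\pi\cosh)$. All codes are $O(H)$, so
\[
\gamma(\Omega)\ge e^{-K^2/(2\delta_j^2)}\,\delta_j/(CH).
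\]
Since $\int e^{|h|^2/2}d\gamma=Z_U\le e^A$, there is $\omega\in\Omega$ with $|h(\omega)|\le CK\beta_j$.

For this $\omega$, Lemma~\ref{lem:geom} applies with $\eta=\delta_j/4$ at every $z\notin(\alpha_j,\alpha_{j+1})$. So $\sigma(t_i)$ is within $Ce^{-K/16}$ of $-1$ for $i\le j$, and of $+1$ for $i>j$. For $i\ne j$ we also get
\[
|\sigma(t_{i+1})-\sigma(t_i)|\le Ce^{-K/16}\min(1,\delta_i/\delta_j).
\]
We have $\beta_i\min(1,\delta_i/\delta_j)\le\beta_j$ and $\beta_0\le\beta_j$. Therefore \eqref{eq:abel} gives
\[
|2S_j-S_0|\le C\big(K+Se^{-K/16}\big)\beta_j ,
\]
with $C$ independent of $K$. The case $j=0$ bounds $S_0$, and hence $S\le C(K+Se^{-K/16})$. A sufficiently large constant $K$ gives $S\le C$.
\end{proof}

\begin{lemma}[Temperature-Free Bound]\label{lem:apriori}
There is a constant $C$ such that $A\le C$ for all $\tau>0$ and all stationary states.
\end{lemma}

\begin{proof}
Suppose that $A\to\infty$ along a sequence of stationary states, at arbitrary temperatures. Pass to a subsequence along which the order of the codes is fixed and every $\delta_j$ converges. Split the codes into groups by cutting at the gaps with a positive limit, and let $J_1,J_2,\dots$ be the convex hulls of the groups.

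The largest $\ell$-diameter $\delta$ of these intervals tends to $0$. Their mutual $\ell$-distances are eventually at least $5\eta$, for some fixed $\eta\in(0,1/10]$. We may assume $\delta\le\eta/2$. Choose points $z_l\in J_l$. Then
\begin{equation}\label{eq:diam}
|z-z_l|\le C\delta\br z\qquad(z\in J_l).
\end{equation}
In this proof $C$ may depend on $\eta$, and $C_K$ may also depend on a parameter $K\ge1$ to be fixed at the end.

Let $J=\bigcup_lJ_l$. Summation by parts and Lemma~\ref{lem:sums} show that, for every $C^1$ function $f$ on $J$,
\begin{equation}\label{eq:dual}
\Big|\sum_i\mu_if(\alpha_i)\Big|\le C\Big(H\max_i|f(\alpha_i)|+\sup_J|\partial f|\Big).
\end{equation}
Indeed, $S_0$ and the partial sums at the cuts are $O(H)$. Across a gap inside a group, the increment of $f$ is at most $\min(2\max_i|f(\alpha_i)|,\ \delta_j\sup_J|\partial f|)$.

\textbf{Step 1: a vector field that rescales sharp neurons.}
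Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define
\[
\chi_l(\omega)=\big(1-\zeta(\varrho/K)\big)\,\zeta\Big(\frac{\arsinh m-\arsinh z_l}{\eta}\Big),\qquad
V_l=s(\partial_s-z_l\partial_c),
\]
with $\chi_l=0$ on $\{s=0\}$. The $\chi_l$ are smooth and have disjoint supports. Put $\chi=\sum_l\chi_l$ and $V=\sum_l\chi_lV_l$.

On the support of $\chi_l$ we have $|m-z_l|\le(e^{2\eta}-1)\br m\le\br m/2$. Consequently
\[
\omega\cdot V_l=s^2(1+mz_l)\ge\varrho^2/2,\qquad|V_l|\le2\varrho,\qquad|V_l\arsinh m|=\frac{|z_l-m|}{\br m}\le\frac12 .
\]
As $\dv V_l=1$, it follows that $|\dv V|\le C$. Integration by parts against $\nu$ gives
\begin{equation}\label{eq:stein}
\E[h\cdot Vh]=\E[\omega\cdot V-\dv V]\ge\tfrac12\E[\chi\varrho^2]-C .
\end{equation}

\textbf{Step 2: comparison with a dilation of the codes.}
Let $l(i)$ be the group of $\alpha_i$. We have $V_l(sz+c)=s(z-z_l)$ and $p_i=\E[(h\cdot\mu_i)\,s\,\sigma'(t_i)]$. Therefore
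\begin{equation}\label{eq:gauge}
\E[h\cdot Vh]=\sum_ip_i\,(\alpha_i-z_{l(i)})+\E\Big[h\cdot\sum_i\mu_i\,(e_\omega+\tilde e_\omega)(\alpha_i)\Big],
\end{equation}
where, for $z\in J_l$ and $t=sz+c$,
\[
e_\omega(z)=(\chi_l-1)\,s(z-z_l)\,\sigma'(t),\qquad\tilde e_\omega(z)=\sum_{l'\ne l}\chi_{l'}\,s(z-z_{l'})\,\sigma'(t).
\]
By Lemma~\ref{lem:gibbs} and \eqref{eq:diam}, the first sum in \eqref{eq:gauge} is at most $C\delta H^2$.

Let $z\in J_l$ and suppose $\chi_l(\omega)<1$. Then either $\varrho\le2K$ or $\ell(z,m)\ge\eta/2$. In both cases Lemma~\ref{lem:geom} gives
\begin{equation}\label{eq:flat}
|s|\br z\le C_K(1+|t|).
\end{equation}
Together with \eqref{eq:diam} and the decay of $\sigma'$ and $\sigma''$, this yields $|e_\omega|\le C_K\delta$ and $|\partial e_\omega|\le C_K$ on $J$.

Now let $z\in J_l$ and suppose $\chi_{l'}(\omega)>0$ for some $l'\ne l$. Then $\varrho\ge K$ and $\ell(z,m)\ge\eta$. Lemma~\ref{lem:geom} gives
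\[
|t|\ge\eta K/4,\qquad|s|\br z\le C|t|,\qquad|s(z-z_{l'})|\le|t|+\varrho/2\le C|t| .
\]
Hence $|\tilde e_\omega|+|\partial\tilde e_\omega|\le Ce^{-\eta K/4}$ on $J$.

By \eqref{eq:dual}, the inner sum in the last term of \eqref{eq:gauge} is at most $C_K(\delta H+1)+CHe^{-\eta K/4}$, uniformly in $\omega$. Also $\E|h|\le H$. Combining this with \eqref{eq:stein}, we obtain for fixed $K$
\begin{equation}\label{eq:sharp}
\E[\chi\varrho^2]\le\big(Ce^{-\eta K/4}+o(1)\big)H^2 .
\end{equation}

\textbf{Step 3: the decoder is too flat.}
For $z\in J_l$ we have $\partial g(z)=\E[h\,s\br z\sigma'(t)]$. The factor $|s|\br z\sigma'(t)$ is at most $C_K$ where $\chi_l<1$, by \eqref{eq:flat}. It is at most $C\varrho$ where $\chi_l=1$, by Lemma~\ref{lem:geom}. The Cauchy--Schwarz inequality and \eqref{eq:sharp} give
\[
\sup_J|\partial g|\le C_KH+CH\,\E[\chi\varrho^2]^{1/2}\le\big(Ce^{-\eta K/8}+o(1)\big)H^2 .
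\]
Apply \eqref{eq:dual} to the coordinates of $g$. Since $|g(\alpha_i)|=|\hat x_i|\le C$, we find
\[
H^2-1=A=\sum_i\mu_i\cdot g(\alpha_i)\le\big(Ce^{-\eta K/8}+o(1)\big)H^2 .
\]
For large $K$ this contradicts $H\to\infty$.
\end{proof}

\subsection{Conclusion of the Proof}

\textbf{Part (i).} This follows from Lemmas~\ref{lem:gibbs} and~\ref{lem:apriori}. The entropy inequality then bounds the second moments of both measures. So every stationary state satisfies
\begin{equation}\label{eq:bounds}
Z_U+Z_W+\E|u|^2+\E|w|^2+\operatorname{Lip}(g)+\operatorname{Lip}(\alpha)+\max_i\big(|\alpha_i|+|p_i|+|r_i|\big)\le C .
\end{equation}

\textbf{Part (ii).} Pass to a subsequence along which the codes and reconstructions converge and the order is fixed. Put two points in the same block if their codes have the same limit. Since $\operatorname{Lip}(g)\le C$, the reconstructions in a block have a common limit. By Lemma~\ref{lem:sums}, the sum of the $\mu_i$ over a block stays bounded. Thus the sum of $q_i(x_i-\hat x_i)$ over the block is $O(\tau)$, and the common limit is the mean of the block.

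\textbf{Part (iii).} Let $\tau\le1$, let $\rho$ be stable, and fix $i$. For $\lambda\in\R^n$, the function $\varphi_W=(w_2-k)\sum_j\lambda_jf_j$ has mean zero. It gives $\dot\alpha=\Gamma_\rho\lambda$, where $\Gamma_\rho=(\E f_jf_{j'})_{jj'}\succeq Z_W^{-1}\Gamma$. We can therefore make $\dot\alpha$ the $i$-th unit vector, with $\|\varphi_W\|_2\le C$.

Let $Y=(r_i\cdot a)\,s\,\sigma'(t_i)$, and let $\Theta$ be its standard deviation under $\rho_U$. Then $r_i\cdot\dot g'(\alpha_i)=\E[\varphi_UY]$ and $|\E Y|=|r_i\cdot g'(\alpha_i)|\le C$. The bounds \eqref{eq:bounds} do not control $g''$. However, $|\sigma''|\le2\sigma'$ gives
\[
|r_i\cdot g''(\alpha_i)|\le2\,\E|sY|\le C(1+\Theta).
\]
Lemma~\ref{lem:second} now shows that, for every $\varphi_U$ of mean zero,
\begin{equation}\label{eq:test}
2q_i\,\E[\varphi_UY]\le C_1(1+\Theta)+2\max_j|\dot g(\alpha_j)|^2+\tau\|\varphi_U\|_2^2 ,
\end{equation}
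where $C_1$ depends only on $P$. We apply this twice.

If $\Theta>0$, first take $\varphi_U=C_1(Y-\E Y)/(q_i\Theta)$. Then $\|\varphi_U\|_2\le C$ and $|\dot g|\le\|\varphi_U\|_2\|a\|_2\le C$. So \eqref{eq:test} reads $2C_1\Theta\le C_1\Theta+C$. Hence $\Theta\le C$ at every stable state.

Next, for $\xi\in L^2(\gamma)$ on $\R^2$, take
\[
\varphi_U=r_i\cdot(a-h)\;\xi(\omega)\,\frac{d\gamma}{d\nu}(\omega),\qquad\text{and put}\quad\Xi(z)=\int\xi(\omega)\,\sigma(sz+c)\,d\gamma(\omega).
\]
Then $\varphi_U$ has mean zero and $\dot g=r_i\,\Xi$. Since $d\gamma/d\nu\le Z_U$, we have $\|\varphi_U\|_2\le C\|\xi\|_{L^2(\gamma)}$. Thus \eqref{eq:test} gives
\begin{equation}\label{eq:test2}
2q_i|r_i|^2\,\Xi'(\alpha_i)\le C\Big(1+\max_j\Xi(\alpha_j)^2+\tau\|\xi\|_{L^2(\gamma)}^2\Big).
\end{equation}

Consider stable states with $\tau\to0$, $\alpha_j\to\alpha_j^*$ for all $j$, and $r_i\to r_i^*$. The function $s\,\sigma'(s\alpha_i^*+c)$ of $\omega$ is unbounded, so it is not in the span of the bounded functions $\sigma(s\alpha_j^*+c)$. Hence there is $\xi$ with $\Xi(\alpha_j^*)=0$ for all $j$ and with $\Xi'(\alpha_i^*)$ as large as we like. For each fixed $\xi$ the function $\Xi$ is $C^1$, and passing to the limit in \eqref{eq:test2} gives $2q_i|r_i^*|^2\,\Xi'(\alpha_i^*)\le C$. So $r_i^*=0$.

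By \eqref{eq:bounds} and compactness, $\max_i|r_i|\to0$ as $\tau\to0$, uniformly over stable states. For $\tau\le\tau_0$ the points $\hat x_i$ are therefore at mutual distance at least $1/C$. Since $\operatorname{Lip}(g)\le C$, so are the codes. The codes are bounded, so $\delta_j\ge1/C$ for all $j$. Lemma~\ref{lem:sums} now gives $|\mu_i|\le C$, that is, $|r_i|\le C\tau$. \qed

\section{Proofs of Theorems~\ref{thm:escape} and~\ref{thm:global}}\label{app:dyn}

In this appendix $\E$ is the expectation over the initialization and the noise. Constants $C_\tau$ may depend on $P$, $\tau$ and the initial state, but not on $N$ or $t$. We write $m_q(\rho)=\int|u|^qd\rho_U+\int|w|^qd\rho_W$.

\subsection{Technical Lemmas}

\begin{lemma}[Uniform Moments]\label{lem:moments}
The solution of \eqref{eq:sde} does not explode, and $\sup_{N,t}\E\,m_q(\hat\rho_t)<\infty$ for every $q\ge1$.
\end{lemma}

\begin{proof}
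Call a process \emph{controlled} if each of its moments is bounded uniformly in $N$ and $t$. Suppose $Y,Z\ge0$ satisfy $dY\le(Z-\tau Y)\,dt+d\mathsf M$, where the local martingale $\mathsf M$ has quadratic variation at most $8\tau Y\,dt$. By It\^o's formula and Young's inequality, for $q\ge2$ the drift of $Y^q$ is at most $C_{q,\tau}(1+Z^q)-\tau Y^q$. So $Y$ is controlled if $Z$ and $Y_0$ are. We apply this five times, omitting the particle index and absorbing terms linear in $\sqrt Y$ by Young's inequality.
\begin{enumerate}
\item For $Y=\int|a|^2d\hat\rho_U$, the risk contributes the drift $2\E_x[r\cdot\hat x]\le M^2/2$. Hence $\bar r=M+\sqrt Y$, which bounds $|r(x)|$, is controlled.
\item The force exerted by the risk on a single weight $a$ is at most $\bar r$. So $|a|^2$ is controlled.
\item For $Y=s^2+c^2$, the risk contributes at most $2\bar r|a|\sup_y|y\sigma'(y)|$. So $Y$ is controlled, and so is $\bar g=\int|a||s|\,d\hat\rho_U$, which bounds $|g'|$.
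\item The force on a single weight $w_2$ is at most $\bar r\bar g$. So $w_2^2$ is controlled.
\item The force on $(w_0,w_1)$ is at most $(1+M)\bar r\bar g|w_2|$. So $w_0^2+|w_1|^2$ is controlled.
\end{enumerate}
The estimates are first applied to $e^{\tau t}Y^q$ up to the exit time from a large ball. They do not depend on the radius, which gives non-explosion, and Fatou's lemma then gives the stated bounds.
\end{proof}

The process \eqref{eq:sde} is reversible with respect to the probability measure $\pi\propto e^{-N\risk_N/\tau}\gamma$ on $\R^{2N(d+2)}$. Let $\lambda_t$ be the law of $\theta_t$, and put
\[
\mathcal I(t)=4\int\Big|\nabla\sqrt{d\lambda_t/d\pi}\Big|^2d\pi,\qquad F_N(t)=\E\,\risk_N(\theta_t)+\frac\tau N\KL(\lambda_t|\gamma).
\]
We use two standard facts \cite[Chapter~5]{BGL}. The first is entropy dissipation,
\[
\KL(\lambda_{t_2}|\pi)+\tau\int_{t_1}^{t_2}\mathcal I(t)\,dt\le\KL(\lambda_{t_1}|\pi)\qquad(t_1\le t_2).
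\]
The second is the Gaussian log-Sobolev inequality $\KL(\lambda|\gamma)\le\frac12\int|\nabla\log(d\lambda/d\gamma)|^2d\lambda$.

The nonnegative function $F_N(t)$ differs from $\frac\tau N\KL(\lambda_t|\pi)$ by a constant, and $F_N(0)\le C_\tau$ by Assumption~\ref{as:init}. Hence
\begin{equation}\label{eq:diss}
F_N\text{ is nonincreasing},\qquad\int_0^\infty\mathcal I(t)\,dt\le C_\tau N .
\end{equation}

\begin{lemma}[Width-Independent Commutator Estimate]\label{lem:comm}
For every $v$, every $N$, and every compactly supported $H^1$ function $f$ of $\theta$,
\[
\int\Big(\frac N2G_v(\hat\rho)^2-D_vG_v(\hat\rho)\Big)f^2\,d\pi\le4\|v\|_\infty^2\int|\nabla f|^2d\pi ,
\]
where $\|v\|_\infty=\max(\|v_U\|_\infty,\|v_W\|_\infty)$.
\end{lemma}

\begin{proof}
Consider the vector field $X=(v_U(u^j),v_W(w^j))_{j\le N}$ on parameter space. Its flow transports $\hat\rho$ along $v$. So $G=G_v(\hat\rho)$ satisfies $XG=D_vG_v(\hat\rho)$. By \eqref{eq:G}, $\dv(\pi X)=-NG\pi$. Integrating $X(Gf^2)$ by parts therefore gives
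\[
\int(NG^2-XG)f^2d\pi=2\int Gf\,Xf\,d\pi\le\frac N2\int G^2f^2d\pi+\frac2N\int|Xf|^2d\pi .
\]
It remains to note that $|Xf|^2\le2N\|v\|_\infty^2|\nabla f|^2$.
\end{proof}

\begin{lemma}[Fisher Information Detects Instability]\label{lem:fisher}
Let $\mathcal U$ be an open set containing all stable states, and let $\varepsilon>0$. There is a constant $K$ such that, for all $N$ and $t$,
\[
\Prob(\hat\rho_t\notin\mathcal U)\le\varepsilon+K\big(\mathcal I(t)+1/N\big).
\]
\end{lemma}

\begin{proof}
We may assume $\mathcal I(t)<\infty$. By enlarging $K$, we may also assume that $N$ is large. Let $\mathcal K_L=\{\rho:m_4(\rho)\le L\}$. This set is compact, and its topology is generated by integrals of smooth compactly supported functions. By Lemma~\ref{lem:moments} we can fix $L$ with $\Prob(\hat\rho_t\notin\mathcal K_L)\le\varepsilon$ for all $N$ and $t$.

Let $\rho^0\in\mathcal K_L\setminus\mathcal U$. It is not stable, so there is $v$ with $G_v(\rho^0)\ne0$ or $D_vG_v(\rho^0)<0$. By continuity, there are $\kappa>0$ and a neighborhood $O$ of $\rho^0$ in $\mathcal K_{2L}$ such that, for all large $N$,
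\[
\tfrac N2G_v^2-D_vG_v\ge\kappa\quad\text{on }O .
\]
Choose a cutoff $\chi(\rho)\in[0,1]$ that vanishes outside $O$ and equals $1$ on a neighborhood $O'$ of $\rho^0$ in $\mathcal K_L$. We can take $\chi$ to be a smooth compactly supported function of $m_4(\rho)$ and of finitely many integrals of smooth compactly supported functions. As a function of $\theta$, it then has compact support and satisfies
\[
|\nabla\chi(\hat\rho)|^2\le C_\chi\big(1+m_6(\hat\rho)\big)/N .
\]
Apply Lemma~\ref{lem:comm} with $f=\chi(\hat\rho)\sqrt{d\lambda_t/d\pi}$. This gives
\[
\kappa\,\Prob(\hat\rho_t\in O')\le4\|v\|_\infty^2\Big(\frac12\mathcal I(t)+\frac{2C_\chi}N\big(1+\E\,m_6(\hat\rho_t)\big)\Big).
\]
Finitely many sets $O'$ cover the compact set $\mathcal K_L\setminus\mathcal U$. Summing over them and using Lemma~\ref{lem:moments} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape}}

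Average the bound of Lemma~\ref{lem:fisher} over $t\in[0,T]$ and use \eqref{eq:diss}. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

Define two continuous functions of the state by
\[
\mathcal J(\rho)=\int|\nabla_u(a\cdot h)|^2d\rho_U+\int|\nabla_w(w_2k)|^2d\rho_W,\qquad\Phi=\risk+\tau\mathcal J .
\]
Then $|\nabla(N\risk_N/\tau)|^2=N\mathcal J(\hat\rho)$. The log-Sobolev inequality gives $\KL(\lambda_t|\gamma)\le\mathcal I(t)+N\,\E\mathcal J(\hat\rho_t)$, and hence
\[
F_N(t)\le\E\,\Phi(\hat\rho_t)+\tau\mathcal I(t)/N .
\]

Let $\tau\le\tau_0$. At a stable state we have $|\mu_i|\le C$ by Theorem~\ref{thm:landscape}(iii). Together with \eqref{eq:bounds}, this gives $\mathcal J\le C$ and $\risk\le C\tau^2$. So there is $C_0$, depending only on $P$, such that the open set $\mathcal U=\{\Phi<C_0\tau\}$ contains all stable states.

The function $\Phi$ is bounded by a polynomial in $m_2$, so $\E\,\Phi(\hat\rho_t)^2\le C_\tau$ by Lemma~\ref{lem:moments}. The Cauchy--Schwarz inequality and Lemma~\ref{lem:fisher} give, for any $\varepsilon>0$,
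\[
F_N(t)\le C_0\tau+C_\tau\big(\varepsilon+K\mathcal I(t)+K/N\big)^{1/2}+\tau\mathcal I(t)/N ,
\]
where $K\ge1$ depends on $\varepsilon$ and $C_\tau$ does not. Fix $\varepsilon\le1$ with $C_\tau\sqrt{3\varepsilon}\le\tau$, and let $N\ge K/\varepsilon$. By \eqref{eq:diss} there is a time $t_*\le C_\tau'N$ with $\mathcal I(t_*)\le\varepsilon/K$, where $C'_\tau$ does not depend on $N$. For all $t\ge t_*$ we conclude that
\[
\E\,\risk_N(\theta_t)\le F_N(t)\le F_N(t_*)\le(C_0+2)\tau .
\]
This proves the theorem. \qed

\begin{remark}[Discrete Time]\label{rem:discrete}
Let $\mathsf b$ be the drift in \eqref{eq:sde}, and consider the Euler scheme with step $\epsilon\le1$. By Girsanov's theorem, the relative entropy of the law of \eqref{eq:sde} on $[0,T]$ with respect to the law of the interpolated scheme is at most
\[
\frac1{4\tau}\int_0^T\E\big|\mathsf b(\theta_t)-\mathsf b(\theta_{\epsilon\lfloor t/\epsilon\rfloor})\big|^2dt .
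\]
Both $\mathsf b$ and $\nabla\mathsf b$ are bounded by fixed polynomials in $N$ and $|\theta|$. By Lemma~\ref{lem:moments}, the expression is at most $C_\tau TN^{\kappa}\epsilon$ for an absolute constant $\kappa$. Take $T$ of order $N$ as in Theorem~\ref{thm:global}, and $\epsilon=N^{-\kappa-2}$. By Pinsker's and Markov's inequalities, after $O(N^{\kappa+3})$ steps of noisy gradient descent the risk is at most $C\tau/\delta$ with probability at least $1-\delta-o(1)$, for any $\delta\in(0,1)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:repr}}\label{app:repr}

\textbf{The embedding energy.} Let $z$ have distinct entries. The functions $\sigma(sz_i+c)$ are linearly independent, by the argument used for the $f_i$. Both log-partition functions in \eqref{eq:energy} are smooth. Their Hessians in $p$ and $\mu$ are positive definite covariance matrices. After integrating out $w_2$ and $a$, Jensen's inequality shows that they grow at least quadratically.

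So the maximizers $p$ and $\mu$ exist, are unique, and depend smoothly on $(z,y)$. Let $\rho^{z,y}$ be the state whose densities with respect to $\gamma$ are proportional to the two exponentials in \eqref{eq:energy} at these maximizers. It satisfies
\[
\alpha(x_i)=z_i,\qquad g(z_i)=y_i,\qquad\Ent(\rho^{z,y})=\mathcal E(z;y).
\]
As a member of an exponential family, it minimizes $\Ent$ under these linear constraints.

\textbf{Part (i).} Let $\rho$ be stable with $\tau\le\tau_0$, and let $z$ and $y$ be its vectors of codes and reconstructions. The codes are distinct, so Lemma~\ref{lem:gibbs} gives $\rho=\rho^{z,y}$. For $\dot z\in\R^n$, the risk is constant along the curve $\epsilon\mapsto\rho^{z+\epsilon\dot z,y}$. Hence
\[
F(\rho^{z+\epsilon\dot z,y})=\risk(\rho)+\tau\,\mathcal E(z+\epsilon\dot z;y).
\]
Along this curve the log-densities with respect to $\gamma$ grow at most linearly, and their $\epsilon$-derivatives grow at most polynomially. We may therefore differentiate under the integrals. As in Lemma~\ref{lem:second}, the first derivative at $\epsilon=0$ vanishes and the second equals $Q(\varphi)\ge0$, where $\varphi$ is the derivative of the log-density. Thus $\nabla_z\mathcal E(z;y)=0$ and $\nabla_z^2\mathcal E(z;y)\succeq0$.

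By Theorem~\ref{thm:landscape}(iii) and \eqref{eq:bounds}, $z$ stays in a compact set of vectors with distinct entries, and $|y_i-x_i|\le C\tau$. The claim follows by continuity.

\textbf{Part (ii).} If two codes coincide, then so do the two reconstructions. So there is $r_0>0$, depending only on $P$, such that any state with two equal codes has risk at least $2r_0$. For each ordering fix a vector $z$ with that ordering. Decrease $\tau_0$ so that $r_0/\tau_0\ge\mathcal E(z)+4$ for these finitely many vectors.

Initialize from $\rho^{z,y}$ with $y=(x_1,\dots,x_n)$. This state has zero risk and satisfies Assumption~\ref{as:init}. By the law of large numbers, with probability tending to one the initial codes have the order of $z$, and
\[
\risk_N(\theta_0)\le\tau,\qquad\log\frac{d\lambda_0}{d\gamma}(\theta_0)\le N(\mathcal E(z)+1).
\]
The restriction of $\lambda_0$ to this event is at most $e^{N(\mathcal E(z)+2)}\tilde\pi$, where $\tilde\pi=e^{-N\risk_N/\tau}\gamma$ is an invariant measure of \eqref{eq:sde}.

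Let $f\in[0,1]$ be a fixed smooth function of $\risk_N$, equal to $0$ for $\risk_N\le r_0$ and to $1$ for $\risk_N\ge2r_0$. Let $\mathcal L$ be the generator of \eqref{eq:sde}, and write $f(\theta_t)$ as the sum of $f(\theta_0)$, the time integral of $\mathcal Lf$, and a martingale. If $f(\theta_t)=1$, then one of these three terms is at least $1/3$. Start the process from $\tilde\pi$. By Markov's and Doob's inequalities, the paths that reach $\{f=1\}$ during a given unit time interval have measure at most
\[
C\int\big(f+|\mathcal Lf|+|\nabla f|^2\big)\,d\tilde\pi\le C_\tau N^Ce^{-Nr_0/\tau}.
\]
Here we used that the integrand vanishes on $\{\risk_N\le r_0\}$ and is bounded by a fixed polynomial in $N$ and $|\theta|$. By a union bound, the probability of a collision before time $e^N$ is at most
\[
o(1)+C_\tau N^Ce^{N(\mathcal E(z)+3-r_0/\tau)}=o(1).
\]
Paths are continuous, so the order is preserved when there is no collision.

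By Theorem~\ref{thm:landscape}(iii), the codes of all stable states are separated by some $\kappa>0$. Let $\mathcal U$ be the open set of states whose code vector is at sup-distance less than $\kappa/3$ from that of some stable state. Apply Theorem~\ref{thm:escape} with $\varepsilon=1/4$, $T=N^2$ and $N$ large. With positive probability, the network visits $\mathcal U$ while its codes have the order of $z$. Hence some stable state has this order.

\textbf{Part (iii).} By Theorem~\ref{thm:landscape}(iii) and the bound on $\operatorname{Lip}(\alpha)$ in \eqref{eq:bounds}, the conclusion holds for $P'=P$ with a suitable $C$. It is an open condition on the pair $(\rho,P')$. Suppose it fails for a sequence of stable states belonging to distributions $P'\to P$.

By Lemma~\ref{lem:gibbs}, these states satisfy $\|h\|_\infty\le2M/\tau$, so $d\rho_U/d\gamma\le e^{2M|a|/\tau}$. This bounds $\|g'\|_\infty$, and hence $\|k\|_\infty$, uniformly along the sequence. So $d\rho_W/d\gamma\le e^{K|w_2|}$ for a fixed $K$. The sequence is therefore relatively compact in $W_3$. By the joint continuity of $G_v$ and $D_vG_v$, any limit point is stable for $P$. It satisfies the conclusion, which contradicts openness. \qed

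\end{document}
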